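\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\QED}{\hfill$\Box$}
\newcommand{\e}{\mathrm e}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bt}{\bm\theta}
\newcommand{\sx}{\mathsf x}
\newcommand{\sw}{\mathsf w}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}

\title{Optimal Rates for Separating Two Competing Risks\\ under Linear and Power Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maxima from two competing sources are modelled by a product of two generalized extreme value (GEV) distributions, on the original scale (Cao and Zhang, 2021) or on the logarithmic scale (Hu et al., 2023). We determine how well the sources can be recovered from $n$ unlabelled maxima. Over sufficiently large compact parameter sets in the regular shape range, the minimax rate is exactly $n^{-1/16}$ for the two scales and $n^{-1/8}$ for the two shapes. The problem is thus strictly harder than separating two Gaussian populations, where the rate is $n^{-1/12}$. The minimax separation rate for detecting a second risk is $n^{-1/10}$ in scale and $n^{-1/5}$ in shape. Away from shape zero, the rates improve to $n^{-1/6}$ for estimation and $n^{-1/4}$ for detection. Shape zero is, however, where power normalization places every source in the Fr\'echet domain of attraction. The exponents come from a sharp theorem on zeros: a sum of two positive and two negative multiples of distinct functions $y^A\e^{By}$ can vanish at $y=1$ to order eight, but not to order nine.
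\end{abstract}

\section{Introduction}

By the Fisher--Tippett--Gnedenko theorem, a non-degenerate limit of linearly normalized maxima of independent and identically distributed (i.i.d.) variables is a GEV distribution
\[
G_\xi(x;\mu,\sigma)=\exp\Big\{-\Big[1+\xi\,\frac{x-\mu}{\sigma}\Big]_+^{-1/\xi}\Big\}.
\]
Power normalization leads instead to the $p$-max stable laws of \citet{Pantcheva}. Those living on $(0,\infty)$ have the form $G_\xi(\log x;\mu,\sigma)$. For $\xi>-1/2$, the three parameters can be estimated at rate $n^{-1/2}$ \citep{Smith}.

Suppose now that each recorded maximum is the larger of two independent maxima from different sources. \citet{Cao} proposed for this situation the accelerated $l$-max stable model
\begin{equation}\label{model}
H(x)=G_{\xi_1}(x;\mu_1,\sigma_1)\,G_{\xi_2}(x;\mu_2,\sigma_2).
\end{equation}
\citet{Hu} developed the limit theory under power normalization and proposed the accelerated $p$-max stable model $H(\log x)$. Submodels have long been used in hydrology \citep{Rossi} and reliability \citep{Berger}.

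The purpose of \eqref{model} is to decompose an observed risk into its sources. Accordingly, \citet[Section 3.2]{Hu} ask how its parameters can be estimated and how competing risks can be detected. Their likelihood theory is pointwise, and it assumes a common endpoint and restrictions on the shapes. They study detection numerically. Recently, \citet{Gusmao} found the detection boundary $n^{-1/4}$ for two Fr\'echet factors with a known common endpoint, observed through a fixed grid. We know of no minimax rate for the full model.

The function $-\log H$ is a sum of two terms, so finite mixtures provide the natural comparison. For two components from a strongly identifiable family, $n^{-1/4}$ is the rate at a single component \citep{Chen} and $n^{-1/6}$ is the minimax rate \citep{HK,WY}. For two Gaussians with unknown variances, six moments identify the mixture \citep{KMV} and the rate is $n^{-1/12}$ \citep{HP}; see \citet{Gauss} for more components. The derivatives of $-\log G_\xi$ with $\xi>0$ are, up to simple factors, moments of a gamma law. Gamma mixtures have a first-order degeneracy found by \citet{HN}, and their generic identifiability from moments was studied by \citet{HRSY}. A gamma law with a large shape parameter is nearly Gaussian, so one might expect the rate $n^{-1/12}$ in \eqref{model}. This turns out to be false.

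We answer the following questions.
\begin{itemize}
\item[A.] How accurately can two competing risks be recovered from their maxima, and how different must they be to be detected?
\item[B.] How does the choice between linear and power normalization affect the answer?
\end{itemize}
Table \ref{rates} answers Question A. The worst case occurs when the two shapes are small and of the same order as the gap between the scales. The model then resembles a mixture of shifted Poisson laws, which can imitate one another more closely than Gaussian mixtures can. As to Question B, a neighbourhood of a Fr\'echet law falls under the last column of the table in the linear model, and under the middle column in the power model.

\begin{table}[h]
\centering
\caption{Minimax rates for two competing risks (Theorems \ref{est} and \ref{det}).}\label{rates}
\begin{tabular}{lcc}
\toprule
& shape $0$ allowed & shapes bounded away from $0$\\
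\midrule
estimating a scale & $n^{-1/16}$ & $n^{-1/6}$\\
estimating a shape & $n^{-1/8}$ & $n^{-1/6}$\\
detecting a gap in scale & $n^{-1/10}$ & $n^{-1/4}$\\
detecting a gap in shape & $n^{-1/5}$ & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{main} states the main results, and Section \ref{disc} discusses their consequences. Section \ref{exs} describes the least favourable configurations. All proofs are in the Appendix.

\section{Main Results}\label{main}

We assume that a fixed level, taken to be $0$, lies inside the supports of both components. Some overlap is needed, since otherwise one source is never seen. Each component can then be written as $\exp\{-cK(x;s,\xi)\}$, where
\[
K(x;s,\xi)=(1+\xi x/s)_+^{-1/\xi},\qquad K(x;s,0)=\e^{-x/s}.
\]
This is the usual threshold parametrization: $c=-\log G_\xi(0;\mu,\sigma)$ is the rate of exceedances and $s=\sigma-\xi\mu$ is their scale. Fix a box with non-empty interior,
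\[
\Theta=[c_-,c_+]\times[s_-,s_+]\times[\xi_-,\xi_+],\qquad c_->0,\quad s_->0,\quad \xi_->-1/2 .
\]
For $\bt=(c_j,s_j,\xi_j)_{j=1,2}\in\Theta^2$ we observe an i.i.d.\ sample of size $n$ from
\[
H_{\bt}(x)=\exp\{-c_1K(x;s_1,\xi_1)-c_2K(x;s_2,\xi_2)\}.
\]
Let $\Theta_0\subset\Theta^2$ be the set on which $(s_1,\xi_1)=(s_2,\xi_2)$. There $H_{\bt}$ is a single GEV law and determines the rates only through $c_1+c_2$. Our targets are therefore the ordered scales $s_{(1)}\le s_{(2)}$ and the ordered shapes $\xi_{(1)}\le\xi_{(2)}$.

Write $\|\cdot\|$ for the supremum norm and $\widehat H_n$ for the empirical distribution function. Let $\widehat\bt_n$ be a measurable minimizer of $\|H_{\bt}-\widehat H_n\|$ over $\Theta^2$, up to an error $n^{-1/2}$. This is a minimum distance estimator as in \citet{DK}. In the theorems, the constants in $\lesssim$ and $\asymp$ depend only on $\Theta$.

\begin{theorem}[Estimation]\label{est}
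For a function $T$ on $\Theta^2$, let
$R_n(T)=\inf_{\widehat T}\sup_{\bt\in\Theta^2}\EE_{\bt}|\widehat T-T(\bt)|$,
where the infimum runs over all estimators. Let $j\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $0\in[\xi_-,\xi_+]$ and $c_+\ge400\,c_-$, then
\[
R_n(s_{(j)})\asymp n^{-1/16},\qquad R_n(\xi_{(j)})\asymp n^{-1/8}.
\]
These upper bounds hold for every box $\Theta$.
\item[(ii)] If $0\notin[\xi_-,\xi_+]$, then $R_n(s_{(j)})\asymp R_n(\xi_{(j)})\asymp n^{-1/6}$.
\end{itemize}
The estimator $\widehat\bt_n$ attains all these rates.
\end{theorem}

For Gumbel components with a common scale, the condition $c_+\ge400c_-$ means that the locations are allowed to differ by $\log400\approx6$ scale units.

For detection, fix $\alpha\in(0,1/2)$ and let the test $\varphi_n$ reject $\Theta_0$ when
\[
\inf_{\bt\in\Theta_0}\|H_{\bt}-\widehat H_n\|>\sqrt{\log(2/\alpha)/(2n)} .
\]

\begin{theorem}[Detection]\label{det}
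Let $\Gamma(\bt)$ be $|s_1-s_2|$ or $|\xi_1-\xi_2|$. If $0\in[\xi_-,\xi_+]$, put $\epsilon_n=n^{-1/10}$ in the first case and $\epsilon_n=n^{-1/5}$ in the second. If $0\notin[\xi_-,\xi_+]$, put $\epsilon_n=n^{-1/4}$ in both.
\begin{itemize}
\item[(i)] There is $C=C(\Theta,\alpha)$ such that, for every $n$, the test $\varphi_n$ has level $\alpha$ and has power at least $1-\alpha$ whenever $\Gamma(\bt)\ge C\epsilon_n$.
\item[(ii)] If $\delta_n=o(\epsilon_n)$, then every sequence of level $\alpha$ tests has minimal power at most $\alpha+o(1)$ over $\{\Gamma\ge\delta_n\}$.
\end{itemize}
\end{theorem}

The upper bounds follow from a deterministic inequality.

\begin{theorem}[Stability]\label{stab}
Let $\bt,\widetilde\bt\in\Theta^2$ and $\eta=\|H_{\bt}-H_{\widetilde\bt}\|$. The components of $\widetilde\bt$ can be labelled so that the following hold for $j=1,2$.
\begin{itemize}
\item[(i)] $|s_j-\widetilde s_j|\lesssim\eta^{1/8}$ and $|\xi_j-\widetilde\xi_j|\lesssim\eta^{1/4}$.
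\item[(ii)] If $\widetilde\bt\in\Theta_0$, then $|s_j-\widetilde s_j|\lesssim\eta^{1/5}$ and $|\xi_j-\widetilde\xi_j|\lesssim\eta^{2/5}$.
\end{itemize}
If $0\notin[\xi_-,\xi_+]$, both exponents in (i) can be replaced by $1/3$, and both in (ii) by $1/2$.
\end{theorem}

To explain the exponents, we magnify the model around a component with scale $s_*$ and shape $\kappa\rho$. Put
\begin{equation}\label{scal}
s=s_*(1+\rho a),\qquad \xi=\kappa\rho+\rho^2b,\qquad x=s_*z/\rho .
\end{equation}
Since $\partial_x\log K=-1/(s+\xi x)$, we have
\begin{equation}\label{kdef}
\frac{K(x;s,\xi)}{K(x;s_*,\kappa\rho)}=k_{\kappa,\rho}(z;a,b):=
\exp\int_0^z\frac{(a+bt)\,dt}{(1+\kappa t)\{1+\kappa t+\rho(a+bt)\}} .
\end{equation}
For bounded $(\kappa,\rho,a,b)$ and $z$ in a small complex disc, $k$ is jointly holomorphic in all its arguments, also at $\rho=0$. There $k_{0,0}=\exp(az+bz^2/2)$ is of Gaussian form. For $\kappa\ne0$, on the other hand,
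\begin{equation}\label{pois}
k_{\kappa,0}(z;a,b)=f_{A,B}(y):=y^A\e^{B(y-1)},\qquad
y=\frac1{1+\kappa z},\quad A=-\frac b{\kappa^2},\quad B=\frac{b-\kappa a}{\kappa^2}.
\end{equation}
For $B>0$, this is the generating function of a Poisson variable shifted by $A$. Write $\ord F$ for the order of vanishing of $F$ at $y=1$, or equivalently at $z=0$.

\begin{theorem}[Multiplicity]\label{mult}
Let $f_j=f_{A_j,B_j}$ for distinct points $(A_j,B_j)\in\R^2$, and let $F\not\equiv0$.
\begin{itemize}
\item[(i)] If $F=\sum_{j=1}^3\gamma_jf_j$ with real $\gamma_j$, then $\ord F\le5$.
\item[(ii)] If $F=\sum_{j=1}^4\gamma_jf_j$ with $\gamma_1,\gamma_2>0>\gamma_3,\gamma_4$, then $\ord F\le8$.
\item[(iii)] If $F=e_1f_1+e_2f_2$ with $e_1,e_2$ in the real span of $1,\log y,y$, then $\ord F\le8$.
\end{itemize}
The bounds in (i) and (ii) are attained.
\end{theorem}

\begin{remark}\rm
a) A zero of order $N$ produces two laws at Hellinger distance $O(\rho^N)$ whose scales differ by order $\rho$ and whose shapes differ by order $\rho^2$. The values $N=8$ and $N=5$ give the middle column of Table \ref{rates}. This use of matched moments follows \citet{HP} and \citet{HK}.

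b) Bounding zeros through a Wronskian is classical \citep{VP,KPT}. It proves (i), but gives only nine in (ii). A count of parameters also suggests nine. To reach eight, we solve the equations for a zero of order nine and show that no solution has both real points and the required signs.
\end{remark}

\section{Discussions}\label{disc}

\subsection{Linear and Power Normalization}

If $Z$ has the accelerated $p$-max stable law $H_{\bt}(\log x)$, then $\log Z$ has law $H_{\bt}$. Theorems \ref{est}--\ref{stab} therefore apply to the power model without change. Reflection covers negative data and the accelerated min-stable models.

In the power model, $\xi=0$ is the type called $H_5$ by \citet{Hu}. Its domain of attraction contains the whole Fr\'echet domain, and every law in the Gumbel domain with infinite right endpoint \citep{MR}. Pareto, lognormal and normal sources all lead to it.

Consider the Fr\'echet law $\exp(-x^{-\beta})$, which belongs to both models. It has shape $1/\beta$ in the linear model and shape $0$ in the power model. In either model, restrict $(s,\xi)$ to a small neighbourhood of the corresponding point, and let $c_+\ge400c_-$. To estimate the two scales uniformly to accuracy $\epsilon$, one needs of order $\epsilon^{-6}$ maxima in the linear model, and of order $\epsilon^{-16}$ in the power model. The wider domains of attraction of power normalization thus come with a statistical cost.

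\subsection{The Extreme Value Index and Regular Points}

If $\xi_1,\xi_2\ge0$, then $H_{\bt}$ has extreme value index $\xi_{(2)}$. Theorem \ref{est} gives the following.

\begin{corollary}
If $\xi_-=0$ and $c_+\ge400c_-$, the minimax rate for the extreme value index of $H_{\bt}$ is $n^{-1/8}$.
\end{corollary}

At most fixed parameters, the same estimator does much better. Call $\bt$ \emph{resonant} if $\xi_1/s_1=\xi_2/s_2\neq0$ and $|1/\xi_1-1/\xi_2|=1$. This corresponds to the degeneracy of gamma mixtures in \citet{HN}.

\begin{corollary}\label{rootn}
If $\bt\in\Theta^2\setminus\Theta_0$ is not resonant, then $\widehat\bt_n-\bt=O_P(n^{-1/2})$, up to the labelling of the components.
\end{corollary}

No common endpoint is needed here, and the shapes may have different signs.

\subsection{Scope}

We treat two risks, and we do not evaluate the constants in the rates. If $0\in[\xi_-,\xi_+]$ and $c_+<400c_-$, Theorems \ref{est} and \ref{det} and their proofs place the rate for the scales between $n^{-1/10}$ and $n^{-1/16}$; we do not determine it for every such box. The lower bounds apply to maximum likelihood, but we do not claim that it attains them. Finally, block maxima follow \eqref{model} only approximately. If their law is within $\beta_n$ of $H_{\bt}$ in supremum norm, Theorem \ref{stab} shows that the bounds for $\widehat\bt_n$ persist with $n^{-1/2}$ replaced by $n^{-1/2}+\beta_n$.

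\section{Examples}\label{exs}

The lower bounds are built from three examples. Appendix \ref{verif} verifies the last two and transfers them from $\rho=0$ to $\rho>0$. From now on, $\zeta=\log y$.

\begin{example}[A common endpoint]\label{ex1}\rm
We have $K(x;s/(1+t),\xi/(1+t))=K(x;s,\xi)^{1+t}$. Components with a common endpoint therefore become exponentials in the variable $-\log K(x;s,\xi)$. For $t_0>0$, the sums
\[
\e^{z}+\e^{-z}-2
\qquad\text{and}\qquad
\e^{z}+\e^{-z}-\frac{2}{1+t_0^2}\,\e^{t_0z}-\frac{2t_0^2}{1+t_0^2}\,\e^{-z/t_0}
\]
are $O(z^2)$ and $O(z^3)$, respectively.
\end{example}

\begin{example}[Two risks imitate one]\label{ex2}\rm
Let $\phi=(2\zeta+y-1)/(3\sqrt3)$ and $\psi=(y-1-\zeta)/3$. The functions $\e^{\phi}$, $\e^{-\phi}$ and $\e^\psi$ have the form $f_{A,B}$, and
\[
\e^{\phi}+\e^{-\phi}-2\e^{\psi}=O(\zeta^5).
\]
\end{example}

\begin{example}[Two risks imitate two others]\label{ex3}\rm
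There are real numbers $A_j,B_j,\gamma_j$, with the rounded values in Table \ref{conf}, such that $\sum_{j=1}^4\gamma_jf_{A_j,B_j}=O(\zeta^8)$.
\end{example}

\begin{table}[h]
\centering
\caption{A zero of order eight. The last two columns are defined in the Appendix.}\label{conf}
\begin{tabular}{crrr|rr}
\toprule
$j$ & $A_j$ & $B_j$ & $\gamma_j$ & $\sw_j$ & $L(\sw_j)$\\
\midrule
1 & $1.4362$ & $0.0091$ & $1.03$ & $1.4323$ & $7.197$\\
2 & $-0.4775$ & $0.0091$ & $292$ & $-0.4814$ & $0.318$\\
3 & $-0.4701$ & $0.0700$ & $-191$ & $-0.5000$ & $0.338$\\
4 & $-0.4886$ & $-0.0881$ & $-102$ & $-0.4509$ & $0.289$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Appendix}

Appendix \ref{pstab} deduces Theorem \ref{stab} from Theorem \ref{mult}, whose bounds are proved in Appendix \ref{pmult}. Appendix \ref{verif} treats the examples, and Appendix \ref{pstat} proves Theorems \ref{est} and \ref{det}.

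We write $D=d/d\zeta=y\,d/dy$. We often use the fact that a non-zero solution of a linear differential equation of order $l$ with constant coefficients has no zero of order $l$. Decimals are rounded values of algebraic numbers defined by the displayed formulas. They serve only to decide signs and strict inequalities.

\subsection{Proof of Theorem \ref{stab} and Corollary \ref{rootn}}\label{pstab}

\begin{lemma}\label{gauss}
The bounds of Theorem \ref{mult} also hold at $z=0$ for $f_j=\exp(a_jz+b_jz^2/2)$, where in (iii) $e_1,e_2$ are polynomials in $z$ of degree at most two.
\end{lemma}

\noindent\emph{Proof.} If $F\not\equiv 0$ lies in the span of $m$ linearly independent analytic functions, their Wronskian is not identically zero and has order at least $\ord F-m+1$. In (i), the Wronskian is $f_1f_2f_3$ times a polynomial of degree at most three. In (iii), we may assume that $e_1e_2\not\equiv0$. The Wronskian of $e_1f_1$ and $e_2f_2$ is then $f_1f_2$ times a non-zero polynomial of degree at most five.

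For (ii), we use the theorem of \citet{KMV} that two different mixtures of two univariate Gaussians differ in one of their first six moments. Multiply $F$ by $\exp(bz^2/2)$ with $b$ large. If $F(0)=0$, the result is a multiple of the difference of the moment generating functions of two such mixtures. Hence $\ord F\le6$. \QED

\begin{lemma}\label{ident}
The functions $K(\cdot;s,\xi)$, for distinct $(s,\xi)$, are linearly independent on $[0,\infty)$.
\end{lemma}

\noindent\emph{Proof.} For large $x$, only the terms with $\xi\ge0$ remain in a linear relation. They are Laplace transforms of distinct gamma laws and point masses, so their coefficients vanish. Just to the left of the largest remaining endpoint, the relation involves distinct powers of the distance to that endpoint. Their coefficients vanish too, and we continue with the next endpoint. \QED

\medskip
Label the components of $\bt$ by $1,2$, with $\xi_1\ge\xi_2$, and those of $\widetilde\bt$ by $3,4$. Put
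\[
\rho=\max_{j\le4}\max\big\{|\xi_1|,\ |s_j-s_1|,\ |\xi_j-\xi_1|^{1/2}\big\}.
\]
We may assume that $\rho>0$. Apply \eqref{scal} with $s_*=s_1$ and $\kappa=\xi_1/\rho$. The four components become points $\tau_j=(a_j,b_j)$, with $\tau_1=0$. The quantities $\rho$, $\kappa$ and $\tau_j$ are bounded.

Let $d$ be the Hausdorff distance between $\{\tau_1,\tau_2\}$ and $\{\tau_3,\tau_4\}$ in the maximum norm. Put $(m,N)=(4,8)$ for part (i). For part (ii), where $\tau_3=\tau_4$, put $(m,N)=(3,5)$. We shall prove that
\begin{equation}\label{key}
\eta\gtrsim\rho^Nd^{\,m-1}.
\end{equation}
Two pairs at Hausdorff distance $d$ can be matched within distance $d$. The matched scales then differ by $O(\rho d)$ and the matched shapes by at most $\rho^2d$. Since $d$ is bounded, \eqref{key} implies (i) and (ii). It also implies the last assertion of the theorem, because $\rho\ge|\xi_1|$.

Suppose that \eqref{key} fails. Take a sequence with $d>0$ along which $\eta/(\rho^Nd^{m-1})\to0$. We suppress its index, pass to subsequences freely, and denote limits by bars. Let $\Lambda=c_1\delta_{\tau_1}+c_2\delta_{\tau_2}-c_3\delta_{\tau_3}-c_4\delta_{\tau_4}$ and
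\[
F(z)=\int k_{\kappa,\rho}(z;\tau)\,\Lambda(d\tau)
=\frac{\log H_{\widetilde\bt}(x)-\log H_{\bt}(x)}{K(x;s_1,\xi_1)},\qquad x=\frac{s_1z}{\rho}.
\]
Near $x=0$, both distribution functions are uniformly bounded away from zero. Hence there is $r_1>0$ such that $|F(\rho t)|\lesssim\eta$ for real $|t|\le r_1$. It is enough to find numbers $\nu\gtrsim d^{m-1}$ such that
\begin{equation}\label{goal}
F/\nu\to\bar F\not\equiv0\ \text{ uniformly on a disc about }0,
\qquad \ord\bar F\le N\ \text{ if }\bar\rho=0 .
\end{equation}
Indeed, if $\bar\rho>0$, this gives $\eta\gtrsim\nu$. If $\bar\rho=0$, then $F(\rho t)/\nu$ is, up to $O(\rho^{N+1})$, a polynomial in $t$ of degree at most $N$ with a coefficient of modulus $\gtrsim\rho^N$. Equivalence of norms on such polynomials gives $\eta\gtrsim\nu\rho^N$. Either conclusion is a contradiction.

\medskip\noindent\underline{Case 1: $\bar d>0$.}
The limit of $\Lambda$ is not zero. Since $\eta\to0$, Lemma \ref{ident} excludes $\bar\rho>0$. Take $\nu=1$. After equal points are merged, $\bar F$ is a non-trivial combination of at most $m$ distinct functions $k_{\bar\kappa,0}$. These are linearly independent, as their growth for $y\to\infty$ or $z\to\infty$ shows. If four terms remain, two are positive and two are negative. Theorem \ref{mult} for $\bar\kappa\ne0$, and Lemma \ref{gauss} for $\bar\kappa=0$, give \eqref{goal}.

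\medskip\noindent\underline{Case 2: all $\tau_j\to0$.}
By the definition of $\rho$, we may assume that $\kappa$ is constant and equal to $\pm1$. Let $\mu_l$ be the largest modulus of a moment of $\Lambda$ of total degree $l$, and put $\nu=\max_{l<m}\mu_l$.

We first show that $\nu\gtrsim d^{m-1}$. For this paragraph only, relabel so that $\tau_1$ is at distance at least $d$ from both $\tau_3$ and $\tau_4$, keeping $\tau_3=\tau_4$ if $m=3$. Let $\ell_j(\tau)$ be a signed coordinate of $\tau-\tau_j$ with $\ell_j(\tau_1)=|\tau_1-\tau_j|$. If $m=3$, then $\int\ell_3^2\,d\Lambda\ge c_-d^2$. If $m=4$ and $|\tau_1-\tau_2|\le d$, then $\ell_3(\tau_2),\ell_4(\tau_2)\ge0$, so $|\int\ell_3\ell_4\,d\Lambda|\ge c_-d^2$. Otherwise $|\int\ell_2\ell_3\ell_4\,d\Lambda|\ge c_-d^3$.

Next, take a monomial of degree $l\ge m$. From $m$ of its linear factors, subtract their values at $\tau_1,\dots,\tau_m$, respectively. The resulting polynomial vanishes on the support of $\Lambda$. Therefore
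\[
\mu_l\le\varepsilon\max_{1\le i\le m}\mu_{l-i},\qquad \varepsilon=\big(1+\max_j|\tau_j|\big)^m-1\to0 .
\]
By induction, $\mu_l\le\nu\varepsilon^{(l-m+1)/m}$ for $l\ge m$. Expanding $k$ in powers of $\tau$, we conclude that $F/\nu$ tends to a non-trivial combination $\bar F$ of the derivatives of $k_{\kappa,\bar\rho}$ at $\tau=0$ of order less than $m$.

Suppose that $\bar\rho>0$, so that $\bar\xi_1\ne0$. Near the limit, $K$ is a multiple of $|x-t|^{-\beta}$, and $t=-s/\xi$ and $\beta=1/\xi$ are local coordinates. Since $\beta\notin\{0,-1,-2\}$, the ten derivatives of order at most three span the ten functions $|x-t|^{-\beta-j}\log^i|x-t|$ with $i+j\le3$. They are thus linearly independent, and $\bar F\not\equiv0$.

Suppose that $\bar\rho=0$. Let $m_{ij}=\lim\nu^{-1}\int A^iB^j\,d\Lambda$, in the linear coordinates \eqref{pois}. These limits vanish for $i+j\ge m$, and
\[
\bar F=\sum_{i+j<m}m_{ij}\,\frac{\zeta^i(y-1)^j}{i!\,j!}\not\equiv0 .
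\]
If $m=3$, then $D^3(D-1)^2(D-2)\bar F=0$, so $\ord\bar F\le5$. If $m=4$, then $\Pi(D)\bar F=0$ for $\Pi(t)=t^4(t-1)^3(t-2)^2(t-3)$. Assume that $\ord\bar F\ge9$. The Laplace transform of $\bar F$ in $\zeta$ is then a non-zero multiple of $1/\Pi$. By partial fractions, the coefficients of $\zeta^3$ and $\zeta y^2$ in $\bar F$ are proportional to $1/72$ and $-1/16$. Hence $m_{30}m_{12}<0$.

The limiting moment matrix indexed by $1,A,B,A^2,AB,A^3$ is block anti-triangular. Its determinant is $\pm m_{30}^2(m_{30}m_{12}-m_{21}^2)^2\neq0$. But it is a limit of matrices of rank at most four. This contradiction proves \eqref{goal}.

\medskip\noindent\underline{Case 3: $\bar d=0$ and $\bar\tau_1\ne\bar\tau_2$.}
Here $m=4$, and we may assume that $\bar\tau_3=\bar\tau_1$ and $\bar\tau_4=\bar\tau_2$. Put
\[
\nu_1=|c_1-c_3|+|c_2-c_4|+|\tau_1-\tau_3|+|\tau_2-\tau_4|\ge d .
\]
Then $F/\nu_1\to T_1+T_2$, where $T_j$ is a combination of $k,\partial_ak,\partial_bk$ at $\bar\tau_j$. These three functions are linearly independent, so $T_1$ and $T_2$ are not both zero. If $T_1+T_2\not\equiv0$, then \eqref{goal} holds with $\nu=\nu_1$, by Theorem \ref{mult}(iii) and Lemma \ref{gauss}.

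Suppose now that $T_1=-T_2\not\equiv0$. If $\bar\rho=0$, this is impossible for $\bar\kappa=0$. For $\bar\kappa\ne0$, it forces $\bar B_2=0$ and $\bar A_2=\pm1$, because the functions $y^A\e^{By}\log^iy$ are linearly independent.

If $\bar\rho>0$, return to the variable $x$, multiply by $K(x;\bar s_1,\bar\xi_1)$, and drop the bars in this paragraph. If $\xi_j=0$, then $T_j$ is a polynomial times $\e^{-x/s_j}$. Otherwise it is $|x-t_j|^{-1/\xi_j}$ times a combination of $1$, $\log|x-t_j|$ and $1/(x-t_j)$, where $t_j=-s_j/\xi_j$. The shapes cannot both vanish, since $s_1\ne s_2$ in that case. Let $t_j$ be a finite endpoint nearest to $0$, and suppose that the other component does not share it. Then $T_j$ is analytic at $t_j$. Hence it equals $(x-t_j)^l$ times a polynomial of degree at most one, where $l=-1/\xi_j-1\ge2$ is an integer. The other function is then a polynomial too, and so has a multiple root at its own, different, endpoint. This is impossible. Thus $t_1=t_2$, and comparison of powers gives $|1/\xi_1-1/\xi_2|=1$.

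\medskip\noindent\underline{Case 4: the remaining, resonant, part of Case 3.}
We have $\bar\kappa\neq0$. Put $\varepsilon=\xi_1$ and $y=1/(1+\kappa z)$, and extend the coordinates \eqref{pois} to $\rho\ge0$ by
\[
A=-\frac{b}{\kappa(\kappa+\rho b)}=\frac1\xi-\frac1{\xi_1},\qquad B=\frac{b-\kappa a}{\kappa(\kappa+\rho b)} .
\]
This change of coordinates is uniformly regular near both limit points. Up to a factor that tends to one, which we absorb in $c_j$, the function $k$ equals
\[
y^A(1-\varepsilon By)^{-1/\varepsilon-A}=y^A\sum_{l\ge0}\frac{(By)^l}{l!}\prod_{i=0}^{l-1}\{1+\varepsilon(A+i)\}.
\]
The series is analytic in $\varepsilon$, also at $\varepsilon=0$. We have $A_1=B_1=0$ and $A_3,B_2,B_3,B_4\to0$. Since $\xi_1\ge\xi_2$ and these shapes have the same sign, $A_2,A_4\to1$. Write $A_2=1+\alpha_2$ and $A_4=1+\alpha_4$. As $F\to0$, also $c_1-c_3\to0$ and $c_2-c_4\to0$.

Expand $F=\sum F_{ij}\,y^i\zeta^j$, and let $J=(F_{00},F_{01},F_{10},F_{11},F_{20})$. At the limit point, the derivatives of $F$ with respect to $c_3,A_3,c_4,\alpha_4,B_4$ are non-zero multiples of $1,\zeta,y,y\zeta,y^2$. We may therefore replace these five parameters by $J$, and
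\begin{equation}\label{split}
F=F_{00}+F_{01}\zeta+F_{10}y+F_{11}y\zeta+F_{20}y^2+F^0+o(|J|).
\end{equation}
Here $F^0$ is the value of $F$ at $J=0$, with $c_1,c_2,\varepsilon,\alpha_2,B_2,B_3$ held fixed. When $J=0$ and $B_3=0$, the two pairs of components coincide. Hence $d\lesssim|J|+|B_3|$.

Put $\delta=|\alpha_2|+|B_2|+|B_3|$. The equations $J=0$ give $c_3=c_1$, $A_3=0$ and
\[
c_4=c_2-c_1B_3,\qquad \alpha_4=\frac{c_2}{c_4}\alpha_2,\qquad
B_4=B_2+\frac{c_1}{c_2}B_3\Big(B_2-\frac{B_3}2\Big)+O(|B_3|\delta^2).
\]
In particular, $\alpha_4-\alpha_2$ and $B_4-B_2$ are $O(|B_3|\delta)$. Substitution in the series yields
\[
F^0=-\frac{c_1B_3}{2}\Big\{\alpha_2^2\,y\zeta^2+(1+\varepsilon)(1+2\varepsilon)\Big(B_2^2-B_2B_3+\frac{B_3^2}3\Big)y^3\Big\}
+F^0_{21}\,y^2\zeta+O(|B_3|\delta^3),
\]
with $F^0_{21}=O(|B_3|\delta^2)$. The quadratic form in $(B_2,B_3)$ is positive definite, and $\varepsilon\ge\xi_->-1/2$. Take $\nu=|J|+|B_3|\delta^2\gtrsim d^3$. By \eqref{split}, $F/\nu$ tends to a non-zero combination $\bar F$ of
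\[
1,\quad\zeta,\quad y,\quad y\zeta,\quad y\zeta^2,\quad y^2,\quad y^2\zeta,\quad y^3 .
\]
It satisfies $D^2(D-1)^3(D-2)^2(D-3)\bar F=0$, so $\ord\bar F\le7$. This proves \eqref{goal}, and with it Theorem \ref{stab}. \QED

\medskip\noindent\emph{Proof of Corollary \ref{rootn}.}
Keep $\bt$ fixed and let $\widetilde\bt$ vary so that $\eta\to0$. Then $\bar\rho>0$, and Lemma \ref{ident} places us in Case 3. Since $\bt$ is not resonant, $T_1+T_2\not\equiv0$, and so $\eta\gtrsim\nu_1$. By compactness, $|\widetilde\bt-\bt|\le C(\bt)\eta$ for all $\widetilde\bt$, up to labelling. Now apply \eqref{dkw} below. \QED

\subsection{Proof of the Bounds in Theorem \ref{mult}}\label{pmult}

In this subsection and the next, a prime on a function of $y$ denotes $D$. We treat the three parts together. Let $\mathcal A$ be the algebra $\R^3$, $\R^4$ or $(\R[\epsilon]/\epsilon^2)^2$, respectively. In the first two cases, let $A,B\in\mathcal A$ have entries $A_j,B_j$. In the third, give them entries $A_j+\epsilon\dot A_j$ and $B_j+\epsilon\dot B_j$. Here $(\dot A_j,\dot B_j)\ne0$ is chosen so that $e_j\in\spn\{1,\dot A_j\zeta+\dot B_jy\}$.

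The elements $A,B$ generate $\mathcal A$, and $F$ is a combination of the coordinates of the $\mathcal A$-valued function $\mathbf f=y^A\e^{B(y-1)}$. A linear relation among these coordinates must involve an $\epsilon$-coordinate, which can be deleted by passing to a quotient of $\mathcal A$. We may thus assume that they are linearly independent.

Put $u=A+By$ and $v=u'=By$. The first three derivatives of $\mathbf f$ are $\mathbf f$ times $u$, $u^2+v$ and $u^3+3uv+v$. If $\dim\mathcal A=m$, the Wronskian of the coordinates is therefore a zero-free function times a non-zero polynomial $W(y)$ of degree at most $m(m-1)/2$. Since $\ord W\ge\ord F-m+1$, we obtain $\ord F\le5$ for $m\le3$.

It remains to consider $m=4$. Then
\[
W=\det(1,\ u,\ u^2+v,\ u^3+3uv+v),\qquad\text{and we put}\quad \Delta=\det(1,u,u^2,u^3).
\]
As an ordinary or confluent Vandermonde determinant, $\Delta$ is a product of real polynomials of degree at most one. Adding scalars to $A$ and $B$ changes neither $W$ nor $\Delta$, and a change of basis multiplies both by the same constant. Assume that $\ord F\ge9$. Then
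\begin{equation}\label{sixth}
W\text{ is a non-zero multiple of }(y-1)^6 .
\end{equation}

\medskip\noindent\underline{Step 1: a normal form.}
Suppose that $1,A,B$ are linearly dependent. Then $F$ is a zero-free function times $E(\phi)$, where $\phi$ is a non-zero combination of $\zeta$ and $y-1$, and $E$ solves an equation of order four with constant coefficients. Since $\ord\phi\le2$, we get $\ord F\le6$.

Hence $1,A,B$ are independent. As they generate $\mathcal A$, the quadratic forms in $A,B$ that lie in $\spn\{1,A,B\}$ form a two-dimensional space. Such a space either has a common linear factor or is spanned, over $\mathbb C$, by two squares. For new affine coordinates $\sx,\sw$, we drop a scalar and write $u=X\sx+Y\sw$. Here $X,Y$ are linearly independent polynomials in $y$ of degree at most one.

Suppose that there is a common factor $\sx$. Then $1,\sx,\sw,\sw^2$ is a basis. After a translation, $\sx\sw=\beta_3$ and $\sx^2=\beta_0+\beta_1\sx+\beta_2\sw$. Computing $\sx^2\sw$ in two ways gives $\beta_0=\beta_2=\beta_3=0$. If $Y$ is constant, only the $\sx$-coordinates in $W$ depend on $y$, so $\deg W\le3$. Otherwise, modulo $Y^2$,
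\[
W\equiv\det\begin{pmatrix}X&Y&0\\ \beta_1X^2+X'&Y'&0\\ *&Y'&3YY'\end{pmatrix}\equiv3XY(Y')^2 .
\]
Thus $Y$ divides $W$, and \eqref{sixth} makes $Y$ a multiple of $y-1$. The congruence then shows that $y=1$ is a simple root. Both possibilities contradict \eqref{sixth}.

So there are two squares. After completing them,
\begin{equation}\label{alg}
\sx^2=p\,\sw+q_1,\qquad \sw^2=r\,\sx+q_2,
\end{equation}
and $1,\sx,\sw,\sx\sw$ is a basis. Either all these data are real, or $X$ and $Y$ are complex conjugates. Modulo scalars,
\begin{align*}
u^2+v&\equiv(rY^2+X')\sx+(pX^2+Y')\sw+2XY\,\sx\sw,\\
uv&\equiv rYY'\sx+pXX'\sw+(XY)'\,\sx\sw,\\
u^3&\equiv(q_1X^3+3prX^2Y+3q_2XY^2)\sx+(3q_1X^2Y+3prXY^2+q_2Y^3)\sw+(pX^3+rY^3)\sx\sw .
\end{align*}
With $\omega=XY'-YX'$, expansion of the determinants gives
\begin{align}
\Delta&=p^2X^6-4q_1X^4Y^2+4q_2X^2Y^4-r^2Y^6,\label{Del}\\
W&=\Delta+4\omega(pX^3+rY^3)+\omega\{3(XY)'-2XY\}.\label{Wr}
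\end{align}

Suppose that one of $X,Y$ is constant. We may take $X=1$ and $Y=y-y_0$. As a polynomial in $Y$, $W$ has coefficients $-r^2$, $0$ and $4ry_0$ in degrees $6$, $5$ and $3$. By \eqref{sixth}, the first two force $r\ne0$ and $y_0=1$, and then the third must vanish. This is a contradiction.

We may therefore rescale $\sx,\sw$ so that $X+Y=1$. This preserves reality or conjugacy. Define
\[
g=1-3Y(0),\qquad d_0=\frac{g-1}3,\qquad d_1=\frac{g+2}3,\qquad P=p+d_0,\qquad R=d_1-r .
\]
Then $\omega=Y'=-X'=d_0X+d_1Y$. Homogenizing \eqref{Wr} with $X+Y=1$, we find $W=\sum_jW_jX^{6-j}Y^j$, where
\begin{equation}\label{coef}
\begin{aligned}
W_0&=P(P+2d_0), & W_6&=-R(R+2d_1),\\
W_1&=4gP, & W_5&=-4(g+1)R,\\
W_2&=-4q_1+4(g+1)p+\tfrac13(5g^2-2),\quad & W_4&=4q_2+4gr-\tfrac13\{5(g+1)^2-2\},\\
W_3&=4(d_1P-d_0R).
\end{aligned}
\end{equation}
The last formula can also be written as
\begin{equation}\label{W3}
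W_3=2P(R+2d_1)-2R(P+2d_0).
\end{equation}

\medskip\noindent\underline{Step 2: the weights.}
If $r\ne0$, then $\sx=(\sw^2-q_2)/r$, and \eqref{alg} reduces to $\chi(\sw)=0$, where
\[
\chi(t)=(t^2-q_2)^2-r^2(pt+q_1).
\]
Suppose that the data are real, that $\chi$ has four simple real roots $\sw_j$, and that $XY\ne0$ at $y=1$. Then $\mathcal A\cong\R^4$, and $1,u,u^2+v$ are independent at $y=1$. So there is, up to a factor, exactly one combination $\sum\gamma_jf_j$ of order at least three. It is given by
\begin{equation}\label{wts}
\gamma_j=\frac{L(\sw_j)}{\prod_{i\ne j}(\sw_j-\sw_i)},\qquad
L=X\sx-Y\sw+L_0,\qquad L_0=-\frac{pX^3-rY^3+\omega}{2XY},
\end{equation}
where $X,Y,\omega$ are evaluated at $y=1$ and $L$ is viewed as a polynomial in $\sw$. To see this, note that the third divided difference at the roots vanishes on $1,\sx,\sw$ and equals $1/r$ on $\sx\sw$. The functional with weights $r\gamma_j$ therefore takes the values $0,-Y,X,L_0$ on $1,\sx,\sw,\sx\sw$. It annihilates $1$, $u$ and $u^2+v$.

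\medskip\noindent\underline{Step 3: solving \eqref{sixth}.}
If $W$ were a multiple of $X^6$, then \eqref{coef} would give in turn $P\ne0$, $g=0$, $R=0$ and $W_3\ne0$. A multiple of $Y^6$ is excluded in the same way. Thus $W=M(X+\lambda Y)^6$ with $M\lambda\ne0$, and $g,g+1,P,R$ are non-zero. The ratios $W_0/W_1$ and $W_6/W_5$ give
\begin{equation}\label{PR}
P+2d_0=\frac{2g}{3\lambda},\qquad R+2d_1=\frac{2(g+1)\lambda}{3}.
\end{equation}
Put $h=g\lambda/(g+1)$, so that $g=h/(\lambda-h)$. Insert $P=W_1/(4g)$ and $R=-W_5/(4g+4)$ in the two formulas for $W_3=20M\lambda^3$, using \eqref{PR} for the brackets in \eqref{W3}. This yields
\begin{equation}\label{quart}
h+h^{-1}=10,\qquad \lambda^4-2h\lambda^3+10\lambda^2-2h^{-1}\lambda+1=0 .
\end{equation}
If $X,Y$ were conjugate, we would have $|\lambda|=1$ and $\operatorname{Re}g=-1/2$, and hence $|h|=1$. So all the data are real. Exchanging $X$ and $Y$ inverts $h$, and we may take $h=5-2\sqrt6$. The quartic in \eqref{quart} is strictly convex. Its two real roots are $\lambda\in(1.57,1.58)$ and $\lambda\approx0.051868$.

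\emph{The large root does not give real points.} Here $0<g<0.069$. By \eqref{PR}, $P>0$ and $M=W_0>0$. Moreover,
\[
p-r=\Big(\frac{2\lambda}3-1\Big)-g\Big(2-\frac{2\lambda}3-\frac2{3\lambda}\Big)>0.046-0.069\cdot0.54>0 .
\]
Put $X=1-Y$ and $t=Y-Y(1)$. By \eqref{Wr},
\[
\Delta=M(\lambda-1)^6t^6+4(p-r)t^4+\text{terms of lower degree}.
\]
The squares of the roots of this polynomial have a negative sum. This is impossible, since all roots of $\Delta$ are real.

\emph{The small root gives the wrong signs.} From \eqref{PR} and \eqref{coef},
\[
g\approx-2.05525,\quad p\approx-23.361,\quad r\approx-0.018760,\quad q_1\approx19.748,\quad q_2\approx0.2762 .
\]
At $y=1$ we have $Y=1/(1-\lambda)\approx1.05471$, $X\approx-0.05471$ and $\omega\approx0.03629$. Hence
\[
\chi(t)\approx(t^2-0.2762)^2+0.00822\,t-0.00695,\qquad L(t)\approx2.916\,t^2-1.055\,t-0.267 .
\]
At $t=-1,\,-0.5,\,-0.3,\,0,\,0.5,\,0.55,\,1$, the signs of $\chi$ are $+,-,+,+,-,-,+$. So $\chi$ has one root in each of the intervals
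\[
(-1,-0.5),\qquad(-0.5,-0.3),\qquad(0,0.5),\qquad(0.55,1).
\]
Thus $\mathcal A\cong\R^4$, which excludes the algebra of part (iii). The convex function $L$ is positive at $-0.3$ and $0.55$, and negative at $0$ and $0.5$. Its signs at the four roots are therefore $+,+,-,+$. By \eqref{wts}, the weights have signs $-,+,+,+$, up to a common factor. This contradicts the hypothesis of part (ii). \QED

\subsection{Verification of the Examples}\label{verif}

Together with the bounds just proved, the following lemma completes the proof of Theorem \ref{mult}.

\begin{lemma}\label{lift}
Examples \ref{ex2} and \ref{ex3} hold as stated. Let $\kappa=\pm1$, and let $N=5$ and $N=8$ in the two examples. For small $\rho>0$ there are points $\tau_j(\rho)$ and weights $\gamma_j(\rho)$ such that
\[
\sum_j\gamma_j(\rho)\,k_{\kappa,\rho}(z;\tau_j(\rho))=O(z^N).
\]
As $\rho\to0$, they tend to $\tau_j=(-\kappa(A_j+B_j),-A_j)$ and to the weights $\gamma_j$ of the example.
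\end{lemma}

\noindent\emph{Proof for Example \ref{ex2}.}
Both $\log\cosh\phi$ and $\psi$ equal $\zeta^2/6+\zeta^3/18+\zeta^4/72+O(\zeta^5)$, which proves the example. By the implicit function theorem, it remains to show that the derivatives with respect to the points and weights span all power series modulo $\zeta^5$.

Let $\mathcal E=\spn\{1,\zeta,y\}$. After division by $\cosh\phi$, the span of the derivatives contains $\mathcal E+T\mathcal E$, where
\[
T=\sqrt3\tanh\phi=\zeta+\zeta^2/6-\zeta^3/18+O(\zeta^4).
\]
The space $\mathcal E$ contains functions of orders $0$, $1$ and $2$. The remaining two dimensions are supplied by
\[
3\psi T=\frac{\zeta^3}2+\frac{\zeta^4}4+O(\zeta^5),\qquad \zeta T-6\psi=-\frac{\zeta^3}6-\frac{5\zeta^4}{36}+O(\zeta^5).
\]

\noindent\emph{Proof for Example \ref{ex3}.}
We choose the data in \eqref{alg} so that
\begin{equation}\label{fifth}
W=M(X+\lambda Y)^5(X+Y).
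\end{equation}
The coefficients $W_0,W_1,W_3,W_5,W_6$ must then be $M$ times
\[
1,\qquad 5\lambda+1,\qquad 10\lambda^2(\lambda+1),\qquad \lambda^4(\lambda+5),\qquad \lambda^5 .
\]
For $h\in[0.0728,0.0729]$, define $\lambda,g,P,R,M$ in turn by
\begin{gather*}
\lambda=\frac{1-5h}{h(5-h)},\qquad \frac g{g+1}=\frac{h(5\lambda+1)}{\lambda(\lambda+5)},\\
P+2d_0=\frac{4g}{5\lambda+1},\qquad R+2d_1=\frac{4(g+1)\lambda}{\lambda+5},\qquad M=\frac{4gP}{5\lambda+1}.
\end{gather*}
Then $W_0$ and $W_1$ have the required values. The continuous function $M\lambda^4(\lambda+5)+4(g+1)R$ is approximately $0.0076$ and $-0.0053$ at the two ends of the interval, so it has a zero. At this zero, $W_5$ and $W_6$ have the required values. By \eqref{W3}, so does
\[
W_3=2M\lambda^2(h^{-1}+\lambda h)=10M\lambda^2(\lambda+1).
\]
Finally, choose $q_1,q_2$ to match $W_2,W_4$. Numerically,
\[
h\approx0.072859,\quad\lambda\approx1.77083,\quad g\approx0.06369,\quad M\approx0.016807,\quad p\approx0.96216,\quad r\approx0.95091 .
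\]
Let $Y$ be the affine function of $y$ with $Y(0)=-d_0$ and $Y(1)=1/(1-\lambda)$, and let $X=1-Y$. Then \eqref{fifth} holds, and $W$ is a non-zero multiple of $(y-1)^5$.

\emph{The points are real.} Put $Q=M(\lambda-1)^5/2>0$. By \eqref{Wr}, $W-\Delta$ has degree at most four in $Y$. Comparing the coefficients of $Y^6$ and $Y^5$ in \eqref{Del} and \eqref{fifth} gives
\[
4q_1=2p^2+r^2+Q,\qquad 4q_2=p^2+2r^2+Q .
\]
The difference of the two equations \eqref{alg} now reads $(2\sx+r)^2=(2\sw+p)^2$. Their solutions are therefore given by
\[
(2\sx\mp p)^2=(p\pm r)^2+Q,\qquad 2\sw+p=\pm(2\sx+r).
\]
These are four real points $(\sx_j,\sw_j)$. Define $A_j+B_jy=X\sx_j+Y\sw_j$, and define $\gamma_j$ by \eqref{wts}. Here $Q\approx0.002287$, and at $y=1$ we have $X\approx2.2973$, $Y\approx-1.2973$, $\omega\approx-1.6094$ and $L_0\approx2.0354$. This gives Table \ref{conf}. In particular, the points are distinct and the weights have signs $+,+,-,-$.

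By Step 2, the span of the $f_j$ has a basis consisting of $F=\sum\gamma_jf_j$ and three functions of orders $0,1,2$. Its Wronskian thus has order exactly $\ord F-3$. Hence $\ord F=8$.

\emph{Passage to $\rho>0$.} Consider the first five Taylor coefficients at $z=0$ of the Wronskian of the four functions $k_{\kappa,\rho}(\cdot;\tau_j)$. They vanish at $\rho=0$ for our points. We claim that their differential with respect to the points has rank five. It suffices to show that the variations of $W$ span all polynomials modulo $(y-1)^5$.

Multiplying all $B_j$ by a common factor gives the variation $DW$, which has order exactly four. Small changes of $P,R,q_1,q_2$, with $X,Y$ fixed, move the four points smoothly. We show that the four resulting variations are independent modulo $(y-1)^4$.

The functionals $\sum_j\pi(j)(-\lambda)^{-j}W_j$, with $\pi$ a polynomial of degree at most three, vanish on multiples of $(X+\lambda Y)^4$. The variations in $q_1,q_2$ affect only $W_2,W_4$, so they are independent modulo such multiples. They are annihilated by the two choices $\pi(j)=(j-2)(j-4)$ and $\pi(j)=(j-2)(j-3)(j-4)$. On the variations in $P$ and $R$, these choices give
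\[
\begin{pmatrix}
16(P+d_0)-\dfrac{12g}{\lambda}+\dfrac{4d_1}{\lambda^3}&\ -\dfrac{4d_0}{\lambda^3}+\dfrac{12(g+1)}{\lambda^5}-\dfrac{16(R+d_1)}{\lambda^6}\\[3mm]
-48(P+d_0)+\dfrac{24g}{\lambda}&\dfrac{24(g+1)}{\lambda^5}-\dfrac{48(R+d_1)}{\lambda^6}
\end{pmatrix}
\approx\begin{pmatrix}5.47&0.74\\-15.36&0.80\end{pmatrix}.
\]
The determinant is positive, which proves the claim.

The implicit function theorem now gives points $\tau_j(\rho)\to\tau_j$ whose Wronskian has order at least five. The $3\times4$ matrix of derivatives of orders $0,1,2$ at $z=0$ still has rank three. Its kernel gives weights $\gamma_j(\rho)\to\gamma_j$. As above, the corresponding combination has order at least eight. \QED

\subsection{Proofs of Theorems \ref{est} and \ref{det}}\label{pstat}

\noindent\underline{Upper bounds.}
The definition of $\widehat\bt_n$ and the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} give
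\begin{equation}\label{dkw}
\|H_{\widehat\bt_n}-H_{\bt}\|\le2\|\widehat H_n-H_{\bt}\|+n^{-1/2},\qquad
\mathbb P_{\bt}\{\|\widehat H_n-H_{\bt}\|>t\}\le2\e^{-2nt^2}.
\end{equation}
Thus $\EE_{\bt}\|H_{\widehat\bt_n}-H_{\bt}\|\lesssim n^{-1/2}$. Theorem \ref{stab} and Jensen's inequality give the upper bounds in Theorem \ref{est}.

By \eqref{dkw}, the test $\varphi_n$ has level $\alpha$. Let $\Gamma(\bt)\ge C\epsilon_n$ with $C$ large. By Theorem \ref{stab}, the distance from $H_{\bt}$ to the null laws exceeds twice the critical value. A second use of \eqref{dkw} proves Theorem \ref{det}(i).

\medskip\noindent\underline{Lower bounds.}
We first turn the order of a zero into a Hellinger bound.

\begin{lemma}\label{hell}
Fix $|\kappa|\le1$, $N\ge1$ and $r_0\in(0,1)$, and put $K_*(x)=K(x;1,\kappa\rho)$. For small $\rho>0$, let $\e^{-V}$ and $\e^{-\widetilde V}$ be distribution functions such that, for $|\rho x|<r_0$,
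\[
V(x)=K_*(x)\sum_{j=1,2}c_jk_j(\rho x),\qquad \widetilde V(x)=K_*(x)\sum_{j=3,4}c_jk_j(\rho x).
\]
Suppose that $c_j\in[c_-,c_+]$, and that the $k_j$ are holomorphic on $|z|<r_0$, bounded uniformly in $\rho$, real for real $z$, and equal to $1$ at $0$. If $c_1k_1+c_2k_2-c_3k_3-c_4k_4$ vanishes to order at least $N$ at $0$, then the squared Hellinger distance between the two laws is $O(\rho^{2N})$.
\end{lemma}

\noindent\emph{Proof.}
Decrease $r_0$ so that, on $I=\{|\rho x|\le r_0\}$, both $k_j(\rho x)$ and $-x^{-1}\log K_*(x)$ lie in $[1/2,2]$. For small $\rho$, Cauchy's estimates show that $V$, $\widetilde V$, $-\partial_xV$ and $-\partial_x\widetilde V$ are all of order $K_*$ on $I$. They also give
\[
|V-\widetilde V|+|\partial_x(V-\widetilde V)|\le C\rho^N(1+|x|)^NK_*\qquad\text{on }I.
\]
The densities $f$ and $\widetilde f$ therefore satisfy, on $I$,
\[
\big(f^{1/2}-\widetilde f^{1/2}\big)^2\le\max(f,\widetilde f)\log^2(f/\widetilde f)
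\le C\rho^{2N}(1+|x|)^{2N}(1+K_*)^2K_*\,\e^{-K_*/C}.
\]
The integral of the right side over $I$ is $O(\rho^{2N})$. Both laws give mass $O(\e^{-r_0/(2\rho)})$ to the complement of $I$. \QED

\medskip
Suppose that $0\in[\xi_-,\xi_+]$. Take $\kappa=1$ if $\xi_+>0$ and $\kappa=-1$ otherwise, and fix $s_*\in(s_-,s_+)$. Through \eqref{scal}, the points of Lemma \ref{lift} define scales and shapes that lie in the box for small $\rho$. The positive weights define one law and the negative weights define another.

In Example \ref{ex3}, the ratio of the largest to the smallest $|\gamma_j|$ is about $283<400$. After a common rescaling, all $|\gamma_j(\rho)|$ therefore lie in $[c_-,c_+]$. The four values $A_j$ are distinct, and so are the four values $A_j+B_j$. Hence each ordered scale differs between the two laws by order $\rho$, and each ordered shape differs by order $\rho^2$. After the data are divided by $s_*$, Lemma \ref{hell} applies with $N=8$.

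In Example \ref{ex2}, split the negative weight into two equal parts. The four weights then have asymptotically equal moduli, so they fit in any box after rescaling. The second law belongs to $\Theta_0$, and the first has $|s_1-s_2|\asymp\rho$ and $|\xi_1-\xi_2|\asymp\rho^2$. Lemma \ref{hell} applies with $N=5$.

Suppose that $0\notin[\xi_-,\xi_+]$, and fix an interior point $(c_*,s_*,\xi_*)$ of $\Theta$. In Example \ref{ex1}, take $t_0\neq1$ close to $1$ and write $-2$ as $-1-1$. To each term $\gamma\e^{-tz}$ assign the component $(c_*|\gamma|,\ s_*/(1+\rho t),\ \xi_*/(1+\rho t))$. After the transformation $x\mapsto-\log K(x;s_*,\xi_*)$, Lemma \ref{hell} applies with $\kappa=0$. We have $N=2$ for the first sum and $N=3$ for the second. The relevant gaps in both scale and shape are of order $\rho$.

In every case, the laws of the two samples are at total variation distance $O(\sqrt n\,\rho^N)$. For $N=8$ and $N=3$, let $\rho$ be a small multiple of $n^{-1/(2N)}$. Le Cam's two-point bound \citep[Chapter 2]{Tsybakov} then gives the lower bounds in Theorem \ref{est}. For $N=5$ and $N=2$, choose $\rho=o(n^{-1/(2N)})$ so that $\Gamma\ge\delta_n$. The total variation distance from a null sample tends to zero, which proves Theorem \ref{det}(ii). \QED

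\end{document}
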